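# A Sharp Threshold for the Benefit of Adaptation in Bayesian Frequency Estimation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When categorical data are collected one user at a time under $\epsilon$-local differential privacy (LDP), each user's mechanism can be tuned to the earlier responses. Aydın and Yıldırım (2024) proposed a Bayesian algorithm of this kind and asked how far its mechanism is from optimal. We determine how much any adaptation can achieve on a large alphabet.

For $K\to\infty$ categories, $n\gg K^2$ users and a $\mathrm{Dir}(\rho,\dots,\rho)$ prior, we find the exact leading constant of the optimal Bayes risk, with and without adaptation, for total variation and squared error. The two constants coincide **if and only if $\rho\ge\sinh^2(\epsilon/2)$**. Beyond this threshold the gain starts quadratically. As $\epsilon$ grows, the ratio of the two mean squared errors decreases to
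$$\frac14\Big(1+\frac{\Gamma(\rho+1/2)}{\sqrt\rho\,\Gamma(\rho)}\Big)^2 .$$
A new mechanism approaches the optimal risk with a single adaptation step. In contrast, the mechanism of Aydın and Yıldırım needs $\Omega(K)$ times as many users, however its subsets are selected. The results extend to priors obtained by normalizing independent weights with a smooth positive density.

**Keywords:** Local differential privacy, frequency estimation, adaptive mechanisms, Bayes risk, lower bounds, phase transition

## 1 Introduction

A service that wants to know the popularity of $K$ products must estimate a categorical distribution $\mathrm{Cat}(\theta)$ from its users' records. If the users do not trust the service, each of them randomizes their record $X\in[K]$ and releases only the result $Y$.

**Definition 1 (Local differential privacy).** A mechanism with transition probabilities $g(y|x)$ is $\epsilon$-LDP if $g(y|x)\le e^\epsilon g(y|x')$ for all $x,x',y$.

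Users often arrive sequentially, so the mechanism can change as knowledge of $\theta$ improves. Aydın and Yıldırım (2024) built the framework AdOBEst-LDP on this observation. It draws a posterior sample, selects a subset of likely categories, and runs a randomly restricted randomized response (RRRR) on that subset. In experiments with $\theta\sim\mathrm{Dir}(\rho,\dots,\rho)$, it improves on standard randomized response, especially for small $\rho$. The authors leave open how suboptimal RRRR is and whether tractable, nearly optimal mechanisms exist.

Beating one fixed mechanism does not show that adaptation is necessary. We therefore compare the best adaptive protocol with the best non-adaptive one. One might expect a small gain whenever $\theta$ is uneven. We show that the leading-order gain is exactly zero until the unevenness passes a critical level.

**Contribution:**

- **A sharp threshold:** Adaptation lowers the leading constant of the Bayes risk if and only if $\rho<\sinh^2(\epsilon/2)$ (Theorem 2). We find the exact onset of the gain and its supremum over all privacy levels (Theorem 3). Under the flat prior, for example, adaptation gains nothing for $\epsilon\le1.76$ and never removes more than $11.1\%$ of the mean squared error.
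- **The optimal risk and a mechanism for it:** We express the optimal constant as a variational problem that involves neither $K$ nor $n$ (Theorem 1). The lower bound covers all sequentially adaptive protocols. The upper bound uses two rounds and $\mathcal O(K)$ operations per user.
- **Limits of AdOBEst-LDP:** RRRR loses a factor $\Omega(K)$ in sample size under every selection rule (Theorem 4). The threshold also has a finite-$K$ form for the Fisher information utility of AdOBEst-LDP (Proposition 2).

**Outline:** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 constructs the mechanism. Section 5 states the main results, Section 6 evaluates them numerically, and Section 7 concludes. The appendix contains all proofs.

## 2 Related Literature

The worst case over $\theta$ is well understood. Duchi et al. (2013) obtained minimax rates. Ye and Barg (2019) proved that subset selection attains the exact non-interactive minimax constant under $\ell_p^p$ loss, $1\le p\le2$, for fixed $K$ and $n\to\infty$. Gentle (2025) and Pan (2026) studied exact optimality and the structure of optimal mechanisms further. For large $K$, optimized unary encoding (OUE) of Wang et al. (2017) has the same constant.

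The worst case is attained near the uniform distribution, so these results do not say what adaptation can achieve elsewhere. Our lower bound borrows from Ye and Barg the idea of restricting the posterior to a line on which it is almost Gaussian. We choose the lines within groups of categories of similar frequency, and we allow adaptation and growing $K$. Proposition 2 extends their information bound, to leading order, from the uniform distribution to a $\chi^2$ ball around it of the largest possible radius.

Distribution-dependent analyses are closer to our question. Lopuhaä-Zwakenberg et al. (2019) studied Bayes estimators and their squared error for a fixed mechanism. Steinberger (2024) showed that the optimal mechanism can depend on the parameter and that two stages achieve efficiency for a scalar parameter. His mechanism comes from the linear program of Kairouz et al. (2016), which has $2^K$ variables. We use the same two-stage principle. To our knowledge, neither the threshold nor the optimal adaptive constant for a high-dimensional prior has been published.

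Under communication constraints instead of privacy, Chen et al. (2021) showed that a two-round scheme has an error governed by $\sum_i\sqrt{\theta_i}$. The same functional appears in our limit $\epsilon\to\infty$.

## 3 Problem definition and general framework

Fix $\epsilon>0$ and write
$$L=e^\epsilon,\qquad \tau=\tanh(\epsilon/2),\qquad \beta=\sinh^2(\epsilon/2)=\frac{(L-1)^2}{4L}=\frac{\tau^2}{1-\tau^2}.$$

**Assumption 1.** The prior is the law of $\theta_i=\Lambda_i/\sum_k\Lambda_k$, where $\Lambda_1,\dots,\Lambda_K$ are independent copies of a variable $\Lambda>0$ with mean $1$. Its density $\varphi$ is positive and continuously differentiable on $(0,\infty)$ and does not depend on $K$.

This assumption holds throughout. We call $\Lambda_i\approx K\theta_i$ the *level* of category $i$. A gamma variable with shape and rate $\rho$ gives the prior $\mathrm{Dir}(\rho,\dots,\rho)$, with $\operatorname{Var}\Lambda=1/\rho$.

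Given $\theta$, the records $X_1,\dots,X_n$ are independent with law $\mathrm{Cat}(\theta)$. User $t$ releases $Y_t\sim g_t(\cdot|X_t)$, where $g_t$ is $\epsilon$-LDP with a finite output alphabet of any size.

In an *adaptive* protocol, $g_t$ may depend on $Y_{1:t-1}$ and on an independent random seed. This covers AdOBEst-LDP with any mechanism, utility function and sampler. In a *non-adaptive* protocol, $g_t$ depends only on $t$ and the seed. Both kinds may use knowledge of the prior.

For $p\in\{1,2\}$, the Bayes risk is
$$\mathcal R_p=\mathbb E\sum_{i=1}^K|\hat\theta_i-\theta_i|^p .$$
Thus $\mathcal R_1$ is twice the expected total variation error. Let $\mathcal R_p^{\rm ad}$ and $\mathcal R_p^{\rm na}$ be its infima over all estimators and over adaptive and non-adaptive protocols, respectively. Let $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$ be the absolute moments of a standard normal variable.

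## 4 Constructing optimal randomized response mechanisms

### 4.1 The labeled unary encoding (LUE) mechanism

In our mechanism, the user first draws a label whose law depends on the guessed level of their category. They then release a noisy indicator vector whose noise depends on the label. The two parts together cost only $\epsilon$.

**Definition 2.** A *design* is a finite family of numbers $c_\ell>0$ and measurable functions $a_\ell:(0,\infty)\to[c_\ell,Lc_\ell]$ with $\sum_\ell a_\ell\equiv1$. Its *information* at level $\lambda$ is
$$I(\lambda)=\sum_\ell\frac{\psi(c_\ell,a_\ell(\lambda))}{\pi_\ell},\qquad \psi(c,a)=(a-c)(Lc-a),\qquad \pi_\ell=\mathbb E[\Lambda a_\ell(\Lambda)].\tag{1}$$

> **Algorithm 1: LUE**
>
> **Input:** a design, guessed levels $\hat\lambda_1,\dots,\hat\lambda_K$, and a record $x$.
>
> 1. Draw a label $\ell$ with probability $a_\ell(\hat\lambda_x)$.
> 2. Set $q_{\ell i}=\dfrac{a_\ell(\hat\lambda_i)-c_\ell}{(L-1)c_\ell}$ for $i\in[K]$.
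> 3. Draw independent bits $B_1,\dots,B_K$. The mean of $B_i$ is $q_{\ell i}$ for $i\ne x$, and the mean of $B_x$ is $Lc_\ell q_{\ell x}/a_\ell(\hat\lambda_x)$.
> 4. Return $(\ell,B)$.

**Proposition 1.** *LUE is $\epsilon$-LDP for any guessed levels. The statistic $V_i=(L-1)c_\ell(B_i-q_{\ell i})/\pi_\ell$ satisfies $\mathbb E[V_i\mid X=x]=I(\hat\lambda_i)\mathbb I(x=i)$. If $X\sim\mathrm{Cat}(\theta)$, then*
$$\mathbb E V_i^2=\sum_\ell\frac{\hat\pi_\ell}{\pi_\ell^2}\,\psi(c_\ell,a_\ell(\hat\lambda_i))+\mathcal O(\theta_i),\qquad \hat\pi_\ell=\sum_x\theta_xa_\ell(\hat\lambda_x),\tag{2}$$
*where the implied constant depends only on $\epsilon$ and the design.*

So $V_i/I(\hat\lambda_i)$ is unbiased for $\theta_i$ whenever $I(\hat\lambda_i)>0$. With accurate guesses, its variance is about $1/I(\Lambda_i)$. The design with one label, $a\equiv1$ and $c=(L+1)/(2L)$ is OUE. It needs no guesses and has $I\equiv\beta$.

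### 4.2 Adapting the mechanism

> **Algorithm 2: Two-round estimation**
>
> **Input:** a design whose functions $a_\ell$ are step functions, with $\inf I>0$.
>
> 1. Run OUE on the first $n_0=\lceil K\sqrt n\rceil$ users. Let $\hat\lambda_i$ be $K$ times the average of $V_i/\beta$. Assign nonpositive guesses to the leftmost step.
> 2. Run LUE with these guesses on the remaining users. Let $\hat\theta_i$ be their average of $V_i/I(\hat\lambda_i)$.

## 5 Theoretical analysis

We ask three questions. What is the optimal risk? When, and by how much, does adaptation lower it? How close can RRRR come?

### 5.1 The optimal Bayes risk

Define
$$G_p(\epsilon)=\inf_{\text{designs}}\ \mathbb E\big[(\beta/I(\Lambda))^{p/2}\big].\tag{3}$$
The OUE design shows that $G_p\le1$.

**Theorem 1.** *Let $K\to\infty$ and $n/K^2\to\infty$. Then*
$$\mathcal R_p^{\rm na}=(1+o(1))\frac{\gamma_pK}{(\beta n)^{p/2}},\qquad \mathcal R_p^{\rm ad}=(G_p(\epsilon)+o(1))\frac{\gamma_pK}{(\beta n)^{p/2}}.$$
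*OUE attains the first risk. Algorithm 2, with designs independent of $K$ and $n$, comes arbitrarily close to the constant in the second.*

Hence $G_p$ is the limiting ratio of the two risks. To leading order, adapting after every user is no better than adapting once.

### 5.2 The threshold and the size of the gain

**Theorem 2.** *For $p\in\{1,2\}$,*
$$G_p(\epsilon)=1\quad\Longleftrightarrow\quad \sinh^2(\epsilon/2)\operatorname{Var}\Lambda\le1 .$$
*When this condition fails, a design with two labels already gives a strict gain. For the Dirichlet prior, the condition is $\rho\ge\sinh^2(\epsilon/2)$.*

The proof identifies what labels can trade. Labels can add information $\tau^2(\mathbb E[\Lambda s(\Lambda)])^2$ at every level, at a cost $s(\lambda)^2$ at level $\lambda$, for a small function $s$. No design trades on better terms (Lemma 2). By the Cauchy–Schwarz inequality, a net gain is possible exactly when $\tau^2\mathbb E\Lambda^2>1$. In particular, adaptation helps at every $\epsilon$ if $\Lambda$ has infinite variance.

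**Theorem 3.**

*(i) Suppose $\mathbb E\Lambda^6<\infty$, and put $D=\tau^2\mathbb E\Lambda^2-1$. As $\epsilon$ decreases to the threshold,*
$$1-G_p(\epsilon)\sim\frac{p}{2(p+2)}\,\frac{(\mathbb E\Lambda^2)^2}{\operatorname{Var}(\Lambda^2)}\,D^2 .$$
*For the Dirichlet prior, this is asymptotic to $\dfrac{p(\beta-\rho)^2}{4(p+2)\rho(\rho+1)(2\rho+3)}$.*

*(ii) $G_p(\epsilon)$ is non-increasing in $\epsilon$. Its limit as $\epsilon\to\infty$ is*
$$G_p^\infty=2^{-p}\inf_{x:(0,\infty)\to(0,1)}\mathbb E\big[x(\Lambda)^{-p/2}\big]\Big(\mathbb E\frac{\Lambda}{1-x(\Lambda)}\Big)^{p/2}.\tag{4}$$
*In particular, $G_2^\infty=(1+\mathbb E\sqrt\Lambda)^2/4$.*

### 5.3 Consequences for AdOBEst-LDP

One utility function of AdOBEst-LDP is $-\operatorname{Tr}F^{-1}$, where $F$ is the Fisher information of one response for $(\theta_1,\dots,\theta_{K-1})$. The threshold is already visible in this utility at a fixed $\theta$. We set $\operatorname{Tr}F^{-1}=\infty$ if $F$ is singular.

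**Proposition 2.** *Let $K\ge4$ and $K\|\theta\|_2^2\le\coth^2(\epsilon/2)$. Every $\epsilon$-LDP mechanism, even one chosen with knowledge of $\theta$, satisfies*
$$\operatorname{Tr}F^{-1}\ge\frac{(K-3)^2}{K\beta},$$
*whereas OUE satisfies $\operatorname{Tr}F^{-1}\le K/\beta+2$. The lower bound fails for large $K$ if $\coth^2(\epsilon/2)$ is replaced by any larger constant.*

We now turn to RRRR. Given a subset $S\subsetneq[K]$, it first picks an element $R\in S^c$. If $X\in S$, then $R$ is uniform. Otherwise $R$ is a randomized response to $X$ on $S^c$ with parameter $\epsilon_2$. The mechanism then applies randomized response on $S\cup\{R\}$ with parameter $\epsilon_1\le\epsilon$, to $X$ in the first case and to $R$ in the second. The parameters are chosen so that the result is $\epsilon$-LDP.

**Theorem 4.** *Let $K\to\infty$ and $n/K^3\to\infty$. If every $g_t$ is an RRRR mechanism, with arbitrarily adapted subsets and parameters, then every estimator has*
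$$\mathcal R_p\ge(\gamma_p-o(1))\,K\Big(\frac{K}{2L^3n}\Big)^{p/2}.$$

To match what non-adaptive OUE achieves with $m\gg K^2$ users, RRRR therefore needs at least $(\beta/(2L^3)-o(1))Km$ users.

## 6 Numerical results

Table 1 evaluates the closed forms for the three values of $\rho$ used by Aydın and Yıldırım. No simulation is involved.

**Table 1:** Limits of adaptation under $\mathrm{Dir}(\rho,\dots,\rho)$.

| $\rho$ | Critical privacy level $2\operatorname{arsinh}\sqrt\rho$ | Best ratio of squared errors $G_2^\infty$ |
|---|---|---|
| 1 | 1.763 | 0.889 |
| 0.1 | 0.622 | 0.559 |
| 0.01 | 0.200 | 0.345 |

Three of their nine pairs $(\rho,\epsilon)$ lie in the region of no gain: $(1,0.5)$, $(1,1)$ and $(0.1,0.5)$. This does not conflict with their experiments, which use $K\le20$ and take standard randomized response as the non-adaptive baseline.

## 7 Conclusion

On a large alphabet, adaptation has a leading-order benefit exactly when $\sinh^2(\epsilon/2)\operatorname{Var}\Lambda>1$. One update of LUE captures that benefit, while RRRR remains a factor $\Omega(K)$ away in sample size.

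Our risk formulas require fixed $\epsilon$ and $n\gg K^2$. They do not describe smaller samples. Between the threshold and the limit $\epsilon\to\infty$, the optimal constant is characterized by (3), but we have no closed form for it.

## Appendix A: Proofs

### A.1 Preliminary results

Expanding the squares gives
$$\psi(c,a)=\tau^2r^2-(r-a)^2,\qquad r=(L+1)c/2,\tag{5}$$
$$\psi(c,a)=4\beta b(a-b)-(a-2b)^2,\qquad b=Lc/(L+1).\tag{6}$$
Since $4b(a-b)\le a^2$, we have $\psi(c,a)\le\beta a^2$. Taking $a=1$ gives
$$\tau^2r^2-(r-1)^2\le\beta\qquad\text{for all } r.\tag{7}$$

If numbers $x_i\in[c,Lc]$ have mean $a$, averaging $(x_i-c)(Lc-x_i)\ge0$ gives the inequality of Bhatia and Davis (2000):
$$\text{the variance of the }x_i\text{ is at most }\psi(c,a)\le\beta a^2.\tag{8}$$

Two designs can be *mixed*. Take the disjoint union of their labels and multiply their pairs $(c_\ell,a_\ell)$ by $\alpha$ and $1-\alpha$, respectively. By (1), the result has information $\alpha I_1+(1-\alpha)I_2$.

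For a mechanism $g$, we write $h(y|\theta)=\sum_xg(y|x)\theta_x$ and discard outputs of probability zero.

### A.2 Proofs for LUE

**Proof of Proposition 1.** We have $a_\ell(\hat\lambda_x)=c_\ell(1+(L-1)q_{\ell x})$. Hence the probability of $(\ell,B)$ given $x$ is
$$c_\ell\,L^{B_x}\prod_iq_{\ell i}^{B_i}(1-q_{\ell i})^{1-B_i}.$$
Only the factor $L^{B_x}$ depends on $x$, which proves privacy.

Write $a=a_\ell(\hat\lambda_i)$ and $q=q_{\ell i}$. Given the label and $X\ne i$, the statistic $V_i$ has mean zero and second moment
$$(L-1)^2c_\ell^2q(1-q)/\pi_\ell^2=\psi(c_\ell,a)/\pi_\ell^2.$$
Given the label and $X=i$, the mean of $B_i-q$ is $q(Lc_\ell-a)/a$. So the mean of $V_i$ is $\psi(c_\ell,a)/(a\pi_\ell)$. Averaging over labels gives $I(\hat\lambda_i)$. Finally, $V_i$ is bounded, so the event $X=i$ accounts for the $\mathcal O(\theta_i)$ term in (2). ∎

**Proof of the upper bounds in Theorem 1.** We first show that the infimum (3) can be restricted to the designs allowed in Algorithm 2. Mix a given design with a small weight $\alpha$ of OUE. The new information is at least $\alpha\beta$, and the objective grows by at most a factor $(1-\alpha)^{-p/2}$.

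Next replace each $a_\ell(\Lambda)$ by its conditional expectation on a finite partition into intervals. This preserves the constraints and the bound $I\ge\alpha\beta$. Along increasing partitions that generate the Borel sets, the functions converge almost surely. The $\pi_\ell$ and the objective then converge by dominated convergence.

Fix such a step design. We have $K^2\ll n_0\ll n$, and Proposition 1 gives
$$\mathbb E(\hat\lambda_1-K\theta_1)^2=\mathcal O(K^2/n_0)\to0.$$
Also $K\theta_1-\Lambda_1\to0$ in probability. Since $\Lambda$ has a density, the event $E_1$ that $\hat\lambda_1$ and $\Lambda_1$ lie in different steps has vanishing probability. Thus $\mathbb E[\Lambda_1\mathbb I(E_1)]\to0$. By symmetry and the law of large numbers, $\hat\pi_\ell\to\pi_\ell$ in probability.

Condition on the levels and the first round. Then $\hat\theta_1$ is an average of $n-n_0$ i.i.d. uniformly bounded variables with mean $\theta_1$. By (2), their variance differs from $1/I(\Lambda_1)$ by a term that vanishes in probability. For $p=2$, bounded convergence gives
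$$n^{p/2}\,\mathbb E|\hat\theta_1-\theta_1|^p\to\gamma_p\,\mathbb E\,I(\Lambda)^{-p/2}.$$
For $p=1$, the same limit follows from Lindeberg's theorem and uniform integrability. Summing over the $K$ coordinates proves the adaptive bound. With OUE and no first round, the same argument proves the non-adaptive bound. ∎

**Remark.** The estimate can be made a probability vector at no leading-order cost. For $p=2$, project it onto the simplex. For $p=1$, take positive parts and normalize. This adds at most $|\sum_i\hat\theta_i-1|+\sum_i\hat\theta_i^-$ to the loss. The first term has mean $\mathcal O(\sqrt{K/n})$, because the bits are conditionally independent. The second has mean $o(K/\sqrt n)$ by Cauchy–Schwarz, because $\mathbb P(\hat\theta_1<0)\to0$.

### A.3 Proofs for the lower bounds

Fix $0<\lambda_0<\dots<\lambda_m$. Let $A_j=[\lambda_{j-1},\lambda_j)$ for $1\le j\le m$, and let $A_0$ be the rest of $(0,\infty)$. Put $\omega_j=\mathbb P(\Lambda\in A_j)>0$, and define the *classes* $C_j=\{i:\Lambda_i\in A_j\}$.

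For a mechanism $g$, let $\bar g_j(y)$ be the mean of $g(y|i)$ over $i\in C_j$. Define
$$Q_j(g)=\frac1{K\omega_j}\sum_y\sum_{i\in C_j}\frac{(g(y|i)-\bar g_j(y))^2}{h(y|\theta)},\qquad \bar Q_j=\frac1n\sum_{t=1}^n\mathbb E\,Q_j(g_t).$$
Privacy implies $Q_j(g)\le L^2/\omega_j$.

**Lemma 1.** *Fix $\eta>0$ and the partition. Let $K\to\infty$ and $N/K^2\to\infty$. Uniformly over $n$, adaptive protocols and estimators,*
$$\frac{N^{p/2}}{K}\mathcal R_p\ge\gamma_p\sum_{j=1}^m\omega_j\Big(\eta+\frac nN\bar Q_j\Big)^{-p/2}-o(1).$$

*Proof.* Fix $i$ and $j\ge1$, and work on the event $i\in C_j$. Put
$$v=e_i-\frac{1_{C_j}}{|C_j|},\qquad Z=\sum_k\Lambda_k,\qquad J_i=\sum_{t=1}^n\Big(\frac{\langle g_t(Y_t|\cdot),v\rangle}{h_t(Y_t|\theta)}\Big)^2 .$$

*Step 1: Reduction to a line.* Let $M=(N/K^2)^{1/10}$. Let $\xi$ be an independent $\mathcal N(0,1/\eta)$ variable conditioned on $|\xi|\le M$. Define
$$\Lambda_k^\circ=\Lambda_k-\xi Zv_k/\sqrt N.$$
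Let $\mathcal G$ be generated by the classes, the vector $\Lambda^\circ$, the seed and the responses. The estimator is $\mathcal G$-measurable.

Since $\sum_kv_k=0$, we have $\sum_k\Lambda_k^\circ=Z$. For fixed $\xi$ and fixed classes, the linear map $(\Lambda_k)\mapsto(\Lambda_k^\circ)$ has determinant one. Put $\theta^\circ=\Lambda^\circ/Z$. The conditional density of $\xi$ given $\mathcal G$ is then proportional to
$$e^{-\eta u^2/2}\prod_k\varphi\big(\Lambda_k^\circ+uZv_k/\sqrt N\big)\prod_th_t\big(Y_t\,\big|\,\theta^\circ+uv/\sqrt N\big),\tag{9}$$
restricted to those $|u|\le M$ that preserve the classes. Adaptation contributes no further factor, because each $g_t$ is determined by the seed and the earlier responses.

Let $E\in\mathcal G$ be the event that $Z\le2K$, $|C_j|\ge K\omega_j/2$, and every $|u|\le M$ preserves the classes. The first two conditions fail with probability $o(1)$. When they hold, the third can fail only in one of two ways:

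- $\Lambda_i$ is within $4MK/\sqrt N$ of an endpoint of $A_j$;
- another $\Lambda_k$ is within $8M/(\omega_j\sqrt N)$ of such an endpoint.

These events have total probability $\mathcal O(MK/\sqrt N)=o(1)$.

*Step 2: Gaussian approximation.* The function $\ln\varphi$ is Lipschitz on $A_j$, and $\|v\|_1\le2$. On $E$, the first product in (9) therefore varies only by a factor $\exp(\mathcal O(MK/\sqrt N))=1+o(1)$.

Put
$$b_t=\frac{\langle g_t(Y_t|\cdot),v\rangle}{h_t(Y_t|\theta^\circ)},\qquad J^\circ=\sum_tb_t^2.$$
On $E$ we have $|b_t|\le L$, and so
$$J_i=\sum_t\frac{b_t^2}{(1+\xi b_t/\sqrt N)^2}=(1+o(1))J^\circ.$$
On $E'=E\cap\{J^\circ\le MN\}$, Taylor's theorem gives, uniformly for $|u|\le M$,
$$\sum_t\ln\Big(1+\frac{ub_t}{\sqrt N}\Big)=\frac u{\sqrt N}\sum_tb_t-\frac{u^2J^\circ}{2N}+\mathcal O\Big(\frac{M^4}{\sqrt N}\Big).$$
The error is $o(1)$. Hence on $E'$ the conditional density of $\xi$ is $1+o(1)$ times the $\mathcal N(\mu,1/\kappa)$ density truncated to $[-M,M]$. Here $\kappa=\eta+J^\circ/N$, and $\mu$ is $\mathcal G$-measurable.

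*Step 3: Removing the truncation.* If $\mu>3M/4$, the truncated density increases on $[-M,3M/4]$. It then gives $[-M/2,M/2]$ at most four times the mass of $[M/2,3M/4]$, so it gives $\{|u|>M/2\}$ mass at least $1/5$. The case $\mu<-3M/4$ is symmetric. Since $\mathbb P(|\xi|>M/2)\to0$, the event $E'\cap\{|\mu|>3M/4\}$ has probability $o(1)$.

On the rest of $E'$, the conditional density is at least $1-o(1)$ times the untruncated Gaussian density on $[\mu-M/4,\mu+M/4]$. Symmetry and convexity, together with $M\sqrt\kappa\to\infty$, give
$$\inf_d\mathbb E[|\xi-d|^p\mid\mathcal G]\ge(1-o(1))\gamma_p\kappa^{-p/2}.$$

*Step 4: Averaging.* We have $\theta_i=\theta_i^\circ+(1-1/|C_j|)\xi/\sqrt N$. The quantity $(\eta+J_i/N)^{-p/2}$ is always bounded, and it is $o(1)$ on $E\setminus E'$. Therefore
$$N^{p/2}\,\mathbb E\big[|\hat\theta_i-\theta_i|^p;\ i\in C_j\big]\ge\gamma_p\,\mathbb E\big[(\eta+J_i/N)^{-p/2};\ i\in C_j\big]-o(1).$$
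Sum over $i$, divide by $K$, and apply Jensen's inequality to the probability measure $(K\omega_j)^{-1}\mathbb E\sum_{i\in C_j}$. Under this measure $J_i$ has mean $n\bar Q_j$, because $Y_t\sim h_t(\cdot|\theta)$ given the levels and the past. Summing over $j$ finishes the proof. ∎

**Proof of the adaptive lower bound in Theorem 1.** Let $\Lambda^-=\lambda_{j-1}$ when $\Lambda\in A_j$ with $j\ge1$, and let $\Lambda^-=0$ otherwise. Put $\zeta=\mathbb E(\Lambda-\Lambda^-)$. The partition can be chosen to make both $\zeta$ and $\omega_0$ arbitrarily small. Assume $L\zeta<1$.

By the law of large numbers, there is an event $\Omega$ of probability $1-o(1)$ on which $Z/K$ and all $|C_j|/(K\omega_j)$ are uniformly $1+o(1)$. On $\Omega$, every mechanism $g$ defines a design whose labels are its outputs:
$$c_y=\min_ig(y|i),\qquad a_y(\lambda)=\bar g_j(y)\quad\text{for }\lambda\in A_j .$$
Denote its information on $A_j$ by $I_j^g$. Since $a_y\le Lc_y\le L\pi_y$,
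$$h(y|\theta)\ge\sum_{j\ge1}\frac{\lambda_{j-1}|C_j|}{Z}\,\bar g_j(y)=(1+o(1))\,\mathbb E[\Lambda^-a_y(\Lambda)]\ge(1-o(1))(1-L\zeta)\pi_y .$$
Here the expectation is over a fresh copy of $\Lambda$. Combining this with (8) gives, uniformly in $g$,
$$Q_j(g)\le(1+o(1))\frac{I_j^g}{1-L\zeta}.$$

Consider the vectors $(I_0,\dots,I_m)$ of designs that are constant on each cell. They form a bounded set, since $I\le\beta L$, and a convex set, by mixing. A convex subset of a finite-dimensional space contains the mean of every bounded random vector with values in it. Averaging $I^{g_t}$ over $t$ and over the randomness given $\Omega$ therefore produces a single design $I$ with
$$\bar Q_j\le\frac{I_j}{1-L\zeta}+o(1)\qquad(j\ge1).$$

Lemma 1 with $N=n$ now gives
$$\frac{n^{p/2}}{\gamma_pK}\mathcal R_p\ge(1-L\zeta)^{p/2}\Big(\mathbb E(\eta+I(\Lambda))^{-p/2}-\omega_0\eta^{-p/2}\Big)-o(1).$$
Mixing with OUE shows that $(I+\eta)/(1+\eta/\beta)$ is also the information of a design. By (3), the expectation above is therefore at least $(\beta+\eta)^{-p/2}G_p$. Let $K\to\infty$, then $\zeta,\omega_0\to0$, and finally $\eta\to0$. ∎

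The other two lower bounds use a simpler consequence of Lemma 1. Define
$$T(g)=\frac1K\sum_y\frac{\min_d\sum_i(g(y|i)-d)^2}{h(y|\theta)},$$
so that $\sum_{j\ge1}\omega_jQ_j(g)\le T(g)$. Apply Jensen's inequality over $j$ in Lemma 1, and let $\omega_0,\eta\to0$ after $K\to\infty$. For any constant $H>0$, we obtain
$$\frac1N\sum_t\mathbb E\,T(g_t)\le H+o(1)\quad\Longrightarrow\quad\mathcal R_p\ge(\gamma_p-o(1))\,K(HN)^{-p/2}.\tag{10}$$

**Proof of the non-adaptive lower bound in Theorem 1.** Condition on the seed, so that $g=g_t$ is fixed and $\theta$ has its prior law. Let $\bar g(y)$ be the mean of $g(y|\cdot)$ over $[K]$, and put $W_y=h(y|\theta)/\bar g(y)\ge1/L$. By (8),
$$T(g)\le\beta\sum_y\bar g(y)/W_y.$$
The coordinates of $\theta$ are exchangeable and sum to one, so their pairwise covariances are nonpositive. Thus $\mathbb EW_y=1$ and $\operatorname{Var}W_y\le L^2\mathbb E\|\theta\|_2^2$. This bound is $o(1)$, because $\mathbb E\Lambda<\infty$ implies $\max_i\theta_i\to0$ in probability.

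The identity $1/w=2-w+(w-1)^2/w$ now gives $\mathbb E[1/W_y]\le1+o(1)$, uniformly in $g$ and $y$. Since $\sum_y\bar g(y)=1$, we can apply (10) with $N=n$ and $H=\beta$. ∎

**Proof of Theorem 4.** Let $k=|S|$. The description of RRRR gives three facts:

- For $y\in S$, the probability $g(y|x)$ is the same for all $x\ne y$.
- For $y\notin S$, it is the same for all $x\notin S\cup\{y\}$.
- For every input, $\mathbb P(Y\notin S)\le e^{\epsilon_1}/(e^{\epsilon_1}+k)\le L/(k+1)$.

Any two entries of $g(y|\cdot)$ differ by at most $Lh(y|\theta)$. Taking $d$ to be the common value in the first two facts,
$$K\,T(g)\le L^2\sum_{y\in S}h(y|\theta)+L^2(k+1)\sum_{y\notin S}h(y|\theta)\le2L^3 .$$
Apply (10) with $N=n/K$ and $H=2L^3$. ∎

### A.4 Proofs for the threshold and the gain

For a bounded measurable function $s\ge0$, write $\bar s=\mathbb E[\Lambda s(\Lambda)]$.

**Lemma 2.** *For every design there is a bounded $s\ge0$ such that*
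$$I(\lambda)\le\beta+\tau^2\bar s^2-s(\lambda)^2\qquad\text{for all }\lambda.\tag{11}$$
*Conversely, for every measurable $s$ with $0\le s\le\tau/4$, a design with two labels attains equality.*

*Proof.* The $\pi_\ell$ sum to one. Write $\mathbb E_\pi$ and $\operatorname{Var}_\pi$ for moments over a label with this law. Put
$$r_\ell=\frac{(L+1)c_\ell}{2\pi_\ell},\qquad d_\ell(\lambda)=r_\ell-\frac{a_\ell(\lambda)}{\pi_\ell},\qquad\bar r=\mathbb E_\pi r_\ell,\qquad s(\lambda)^2=\operatorname{Var}_\pi d_\ell(\lambda).$$
The constraint $\sum_\ell a_\ell\equiv1$ gives $\mathbb E_\pi d_\ell(\lambda)=\bar r-1$. By (5) and (7),
$$I(\lambda)=\tau^2\mathbb E_\pi r_\ell^2-\mathbb E_\pi d_\ell(\lambda)^2\le\beta+\tau^2\operatorname{Var}_\pi r_\ell-s(\lambda)^2 .$$
The definition of $\pi_\ell$ gives $r_\ell-1=\mathbb E[\Lambda d_\ell(\Lambda)]$. Minkowski's inequality then yields $(\operatorname{Var}_\pi r_\ell)^{1/2}\le\bar s$, which proves (11).

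For the converse, take
$$a_\pm(\lambda)=\frac{1\pm(\bar s-s(\lambda))}2,\qquad c_\pm=\frac{1+\beta\pm\bar s}{L+1}.$$
Then $\pi_\pm=1/2$, $r_\pm=1+\beta\pm\bar s$ and $d_\pm=\beta\pm s$. The constraint $c_\pm\le a_\pm\le Lc_\pm$ is equivalent to $|d_\pm|\le\tau r_\pm$. It holds because
$$\tau(1+\beta)-\beta=\frac\tau{1+\tau}\ge\frac\tau2\ge s+\tau\bar s.$$
Since $\tau^2(1+\beta)^2-\beta^2=\beta$, equality holds in (11). ∎

**Proof of Theorem 2.** The condition $\beta\operatorname{Var}\Lambda\le1$ is equivalent to $\tau^2\mathbb E\Lambda^2\le1$. If it holds, (11) and Cauchy–Schwarz give
$$\mathbb EI(\Lambda)\le\beta+(\tau^2\mathbb E\Lambda^2-1)\,\mathbb Es(\Lambda)^2\le\beta .$$
Jensen's inequality yields $G_p\ge1$.

Otherwise, choose $M$ so that $\Lambda_M=\min(\Lambda,M)$ satisfies $\tau^2\mathbb E\Lambda_M^2>1$. Apply the converse in Lemma 2 to $s(\lambda)=\delta\min(\lambda,M)$, with $\delta$ small. Then $I=\beta+\delta^2k$ for a bounded function $k$ that does not depend on $\delta$, and
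$$\mathbb Ek(\Lambda)\ge\tau^2(\mathbb E\Lambda_M^2)^2-\mathbb E\Lambda_M^2>0 .$$
The objective in (3) equals $1-\frac{p\delta^2}{2\beta}\mathbb Ek(\Lambda)+\mathcal O(\delta^4)$, which is less than $1$ for small $\delta$. ∎

**Proof of Theorem 3(i).** Put
$$\alpha=p/2,\qquad m_2=\mathbb E\Lambda^2,\qquad k_0=1-\Lambda^2/m_2,\qquad\sigma^2=\mathbb Ek_0^2.$$
We must show that $1-G_p\sim\alpha D^2/(2(\alpha+1)\sigma^2)$ as $D\downarrow0$.

*Achieving the gain.* Let $x=D/((\alpha+1)\sigma^2)$ and
$$s(\lambda)=\sqrt{\beta x/m_2}\,\min(\lambda,D^{-1/3}).$$
Then $\sup s\to0$, so Lemma 2 gives a design. Write $I(\Lambda)/\beta=1+xk$. Since $\mathbb E[\Lambda^2;\Lambda>D^{-1/3}]=\mathcal O(D^{4/3})$, we have $\mathbb Ek=D+o(D)$. Also $k\to k_0$ in $L^2$, and $\sup|xk|\to0$. Taylor's theorem gives
$$\mathbb E(1+xk)^{-\alpha}=1-\alpha xD+\tfrac12\alpha(\alpha+1)x^2\sigma^2+o(D^2),$$
which is the required value.

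*Bounding the gain.* For each $D>0$, take a design whose objective is less than $\min(1,G_p+D^3)$. Its function $s$ from Lemma 2 is not almost surely zero. Write $s(\Lambda)=\sqrt{\beta x}\,w$ with $x>0$ and $\mathbb Ew^2=1$, and put $k=\tau^2(\mathbb E\Lambda w)^2-w^2$. Then, almost surely,
$$0<I(\Lambda)/\beta\le1+xk .$$

Jensen's inequality forces $\mathbb Ek>0$, and Cauchy–Schwarz gives $\mathbb Ek\le D$. The first fact means $(\mathbb E\Lambda w)^2>m_2/(1+D)$. Hence $w\to\Lambda/\sqrt{m_2}$ in $L^2$, and $k\to k_0$ in probability. Since $k_0$ is unbounded below and $1+xk>0$, we must have $x\to0$.

The function $\Phi(u)=(1+u)^{-\alpha}-1+\alpha u$ is nonnegative for $u>-1$. By Fatou's lemma,
$$\liminf x^{-2}\,\mathbb E\Phi(xk)\ge\tfrac12\alpha(\alpha+1)\sigma^2.$$
The objective is therefore at least
$$1-\alpha xD+\big(\tfrac12\alpha(\alpha+1)\sigma^2-o(1)\big)x^2 .$$
Minimizing over $x$ gives the matching bound.

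For the Dirichlet prior, $\sigma^2=(4\rho+6)/(\rho(\rho+1))$ and $D=(\beta-\rho)/(\rho(1+\beta))$. Substituting these and using $\beta\to\rho$ gives the stated formula. ∎

**Proof of Theorem 3(ii).** Describe a design by the functions $a_\ell$ and the numbers $b_\ell=Lc_\ell/(L+1)$. Increase $\epsilon$ while keeping these fixed. By (6), each $\psi(c_\ell,a_\ell)/\beta$ is non-decreasing. In particular it stays nonnegative, so the design stays feasible. The $\pi_\ell$ do not change. Thus $I/\beta$ is non-decreasing, and $G_p$ is non-increasing.

*Lower bound.* Given a design, put
$$\nu=1-\sum_\ell b_\ell,\qquad x_\ell=\frac{b_\ell}{\pi_\ell}\in(0,1),\qquad x(\lambda)=\sum_\ell\frac{a_\ell(\lambda)-b_\ell}{\nu}\,x_\ell .$$
The weights in the last sum are positive and add to one. By (6), $I(\lambda)\le4\beta\nu x(\lambda)$. Moreover $\pi_\ell(1-x_\ell)=\mathbb E[\Lambda(a_\ell(\Lambda)-b_\ell)]$, so Jensen's inequality gives
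$$1=\sum_\ell\pi_\ell=\mathbb E\Big[\Lambda\sum_\ell\frac{a_\ell(\Lambda)-b_\ell}{1-x_\ell}\Big]\ge\nu\,\mathbb E\frac\Lambda{1-x(\Lambda)} .$$
Together, these two inequalities show that $G_p(\epsilon)\ge G_p^\infty$ for every $\epsilon$.

*The limit.* By clipping away from $0$ and $1$, rounding, and dominated convergence, the infimum in (4) can be restricted to functions with finitely many values. Let $x$ take the value $x_\ell$ on a set $H_\ell$ of positive probability. Put
$$\nu=\Big(\mathbb E\frac\Lambda{1-x(\Lambda)}\Big)^{-1},\qquad c_\ell=\frac{\nu x_\ell\,\mathbb E[\Lambda;\Lambda\in H_\ell]}{1-x_\ell},\qquad a_\ell=c_\ell+\nu1_{H_\ell}.$$
These functions sum to one and form a design for all large $L$. We have $\pi_\ell=c_\ell/x_\ell$. On $H_\ell$,
$$\frac I\beta=\frac{\nu((L-1)c_\ell-\nu)}{\beta\pi_\ell}\longrightarrow4\nu x_\ell\qquad(L\to\infty).$$
Hence $G_p(\epsilon)\to G_p^\infty$.

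For $p=2$, substitute $u=(1-x)/x$. Cauchy–Schwarz gives
$$\mathbb E\frac1x\ \mathbb E\frac\Lambda{1-x}=(1+\mathbb Eu)\Big(1+\mathbb E\frac\Lambda u\Big)\ge(1+\mathbb E\sqrt\Lambda)^2,$$
with equality at $u=\sqrt\Lambda$. ∎

### A.5 Proof for the Fisher information utility

**Proof of Proposition 2.** Draw $Y\sim h(\cdot|\theta)$, and put
$$z_i=\frac{g(Y|i)}{h(Y|\theta)},\qquad r=\frac{L+1}2\min_iz_i,\qquad d=r1_K-z.$$
Then $|d_i|\le\tau r$, $\mathbb Ed=(\mathbb Er-1)1_K$, and $\langle\theta,d\rangle=r-1$. By (7),
$$\mathbb E\|d-\mathbb Ed\|_2^2\le K\tau^2\mathbb Er^2-K(\mathbb Er-1)^2\le K\beta+K\tau^2\operatorname{Var}r .$$

Let $P$ be the orthogonal projection onto
$$\mathcal V=\{v\in\mathbb R^K:\ v_K=\langle1_K,v\rangle=\langle\theta,v\rangle=0\},$$
which has dimension at least $K-3$. We have $Pz=-P(d-\mathbb Ed)$ and $\mathcal V\perp\theta$. Therefore
$$\mathbb E\|Pz\|_2^2\le K\beta+\big(K\tau^2-\|\theta\|_2^{-2}\big)\operatorname{Var}r\le K\beta .$$
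Identify $v\in\mathcal V$ with its first $K-1$ coordinates, so that $v^\top Fv=\mathbb E\langle z,v\rangle^2$. For an orthonormal basis $(v_k)$ of $\mathcal V$,
$$\operatorname{Tr}F^{-1}\ge\sum_k\frac1{v_k^\top Fv_k}\ge\frac{(K-3)^2}{\mathbb E\|Pz\|_2^2}\ge\frac{(K-3)^2}{K\beta}.$$

For OUE, direct calculation gives $\mathbb E(V_i/\beta)^2=1/\beta+2\theta_i$. These statistics are unbiased, so the Cramér–Rao inequality gives $\operatorname{Tr}F^{-1}\le K/\beta+2$.

For sharpness, take a gamma variable $\Lambda$ with $\mathbb E\Lambda^2$ strictly between $\coth^2(\epsilon/2)$ and the proposed larger constant. By Theorem 2 and its proof, some design has $\inf I>0$ and $\mathbb E[1/I(\Lambda)]<1/\beta$. Draw $\theta$ from the prior and run LUE with $\hat\lambda_i=\Lambda_i$. Almost surely $K\|\theta\|_2^2\to\mathbb E\Lambda^2$. Proposition 1, the law of large numbers and the Cramér–Rao inequality give
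$$\limsup_{K\to\infty}\frac{\operatorname{Tr}F^{-1}}K\le\mathbb E\frac1{I(\Lambda)}<\frac1\beta ,$$
so the lower bound fails for large $K$. ∎
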